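\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm}

\declaretheorem{theorem}
\declaretheorem{proposition}
\declaretheorem{lemma}
\declaretheorem[style=definition]{definition}
\declaretheorem[style=definition]{example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Os}{\mathcal{O}}
\newcommand{\pri}{\mathbin{\&}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Bet}{\mathit{BetIn}}
\newcommand{\Diff}{\mathit{Diff}}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\home}{\mathit{home}}
\newcommand{\DF}{\texttt{DF-PSKYLINE}}
\newcommand{\OPT}{\texttt{OPT-FDF-PSKYLINE}}
\newcommand{\OPTP}{\texttt{OPT-FDF}$^+$\texttt{-PSKYLINE}}

\title{Elicitation of p-Skyline Relations from Superior Examples\\
in Time Linear in the Constraint Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

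\begin{document}
\maketitle

\begin{abstract}
A \emph{p-skyline} relation compares tuples attribute by attribute while letting some attributes take priority over others. Mindolin and Chomicki proposed to infer the priorities from \emph{superior} examples, which must stay undominated, and \emph{inferior} examples, which must be dominated. From superior examples alone they construct an inclusion-maximal consistent relation in time $O(|\N|\cdot|\A|^3)$, where $\A$ is the set of attributes and $\N$ is the system of constraints derived from the examples.

We solve the same problem in time $O(|\N|\cdot|\A|)$, the size of $\N$ written as a matrix with one column per attribute. As a function of $|\N|$ and $|\A|$, this bound is optimal for deterministic algorithms. We assume that two values of an attribute can be compared in constant time, but not that the values are totally ordered.

We also sharpen the NP-hardness of elicitation with both kinds of examples. Exhaustive search over $n$ attributes tries $n^{(1+o(1))n}$ relations. We show that an algorithm with running time $n^{cn}$ would decide satisfiability of CNF formulas with $\nu$ variables and unbounded clause width in time $2^{(c+o(1))\nu}$, up to polynomial factors in both bounds.
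\end{abstract}

\section{Introduction}\label{sec:intro}

A system that helps people choose among many offers needs to know which features matter to them most. People find this hard to state, but they can usually point to offers they like. \emph{Preference elicitation} turns such feedback into a preference relation that can be used in queries. It may be repeated whenever the feedback changes, so its running time matters.

In the \emph{skyline} framework \cite{BKS}, one tuple dominates another if it wins in some attribute and wins or ties in all the others. The \emph{p-skyline} framework of Mindolin and Chomicki \cite{MC09,MC11} adds priorities, so that a loss in one attribute is excused by a win in a more important one.

\begin{example}\label{ex:flats}
Four apartments are on offer. A larger area, a lower rent and a shorter commute are preferred.
\begin{center}
\begin{tabular}{c||c|c|c}
 & area & rent & commute\\ \hline
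$t_1$ & 60 & 900 & 40\\
$t_2$ & 80 & 1200 & 40\\
$t_3$ & 45 & 900 & 20\\
$t_4$ & 90 & 1500 & 50
\end{tabular}
\end{center}
All four belong to the skyline. Suppose a tenant likes $t_1$ and $t_3$. Giving \emph{rent} priority over the other two attributes leaves exactly these two apartments undominated. No priority can be added: putting \emph{area} above \emph{commute} eliminates $t_3$, and the opposite choice eliminates $t_1$.
\end{example}

In general we are given a set $\Os$ of tuples over attributes $\A$, a set $G\subseteq\Os$ of superior examples, and possibly a set $W\subseteq\Os$ of inferior examples. The goal is an inclusion-maximal p-skyline relation that agrees with them. The main result of \cite{MC11} has two parts. With inferior examples, it is NP-complete to decide whether any relation agrees with the feedback \cite[Theorem 8]{MC11}. Without them, the feedback amounts to a system $\N$ of $|G|(|\Os|-1)$ \emph{negative constraints}, and a maximal relation can be found in time $O(|\N|\cdot|\A|^3)$ \cite[Theorem 11]{MC11}. We know of no later improvement of this bound. We strengthen both parts.

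\begin{itemize}
\item \emph{With superior examples only, time $O(|\N|\cdot|\A|)$ suffices} (Theorem \ref{thm:main}). This is the cost of testing a single candidate relation against the constraints one by one. The algorithm is deterministic and charges unit cost for a comparison of attribute values. It also applies to partially ordered attribute domains, a case left for future work in \cite{MC11}.
\item \emph{The bound is tight.} For all $|\N|\ge1$ and $|\A|\ge2$, a deterministic algorithm must read $\Omega(|\N|\cdot|\A|)$ attribute values in the worst case (Theorem \ref{thm:lower}).
\item \emph{With both kinds of examples, $(1+o(1))\nu/\log_2\nu$ attributes suffice to encode any CNF formula with $\nu$ variables} (Theorem \ref{thm:cnf}). The proof of \cite[Theorem 8]{MC11} uses $3\nu+1$ attributes. Consequently the exponent of exhaustive search cannot be lowered by a constant factor unless the same is possible for CNF satisfiability.
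\end{itemize}

The algorithm of \cite{MC11} starts from the skyline relation and tries $O(|\A|^2)$ minimal extensions, scanning the constraint system for each. Ours decomposes the problem instead. It picks an attribute with the fewest forbidden parents and uses it to split the other attributes into groups. The groups are solved recursively in a prescribed order, and the assembled relation is already maximal. Each constraint enters at most one group, and the work spent on it is charged to the attributes it leaves behind.

Section \ref{sec:notation} fixes notation, and Section \ref{sec:psky} collects the properties of p-skyline relations that we need. Section \ref{sec:elicit} contains the results on elicitation. Sections \ref{sec:related} and \ref{sec:concl} discuss earlier work and open questions. All proofs are in the Appendix.

\section{Basic notations}\label{sec:notation}

\subsection{Binary relations}

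A \emph{strict partial order} (SPO) is an irreflexive and transitive relation. We view a relation $\Gamma$ on a finite set as a directed graph. If $(u,v)\in\Gamma$, then $u$ is a \emph{parent} of $v$ and $v$ is a \emph{child} of $u$. The subgraph induced by a node set $Z$ is $\Gamma[Z]$. Inclusion of graphs refers to their edges. Connectivity ignores edge directions.

\subsection{Preference relations}

Let $\A$ be a set of $n$ attributes. Each $a\in\A$ has a domain and an \emph{attribute preference} $>_a$, which is a nonempty SPO on that domain. A tuple $o$ has a value $o.a$ in each domain. We put
\[
\Diff(o,o')=\{a\in\A\mid o.a\ne o'.a\},\qquad
\Bet(o,o')=\{a\in\A\mid o.a>_a o'.a\}.
\]
In \cite{MC11} every $>_a$ is total. Our lower bounds and reductions stay within that setting: they use integer values, with larger values preferred.

Running times refer to a unit-cost RAM on which the tests $o.a=o'.a$ and $o.a>_a o'.a$ take constant time. We never pack a set of attributes into a machine word. Logarithms are to base 2.

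\section{p-skylines}\label{sec:psky}

The following notions are those of \cite{MC11}, which builds on the operators of Kie{\ss}ling \cite{K02}.

\begin{definition}[p-skyline relation]
A \emph{p-expression} $\pi$ is formed from attributes, each used at most once, by the binary operators $\pri$ (\emph{prioritized accumulation}) and $\otimes$ (\emph{Pareto accumulation}). Let $\Var(\pi)$ be its set of attributes, and write $o\approx_\pi o'$ if $o$ and $o'$ agree on $\Var(\pi)$. For a single attribute $a$, let $o\succ_a o'$ mean $o.a>_a o'.a$. Further,
\begin{align*}
{\succ_{\pi_1\pri\pi_2}} &= {\succ_{\pi_1}}\cup({\approx_{\pi_1}}\cap{\succ_{\pi_2}}),\\
{\succ_{\pi_1\otimes\pi_2}} &= ({\succ_{\pi_1}}\cap{\approx_{\pi_2}})\cup({\approx_{\pi_1}}\cap{\succ_{\pi_2}})\cup({\succ_{\pi_1}}\cap{\succ_{\pi_2}}).
\end{align*}
A (full) \emph{p-skyline relation} is a relation $\succ_\pi$ with $\Var(\pi)=\A$. If $o\succ_\pi o'$, then $o$ \emph{dominates} $o'$.
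\end{definition}

\subsection{Syntax trees and p-graphs}

A p-expression $\pi$ also defines a graph $\Gamma_\pi$ on $\Var(\pi)$, its \emph{p-graph}. An attribute gives a single node. The graph $\Gamma_1\otimes\Gamma_2$ is the disjoint union of $\Gamma_1$ and $\Gamma_2$, and $\Gamma_1\pri\Gamma_2$ has in addition all edges from the nodes of $\Gamma_1$ to those of $\Gamma_2$. Both operations are associative. We admit the graph with no nodes and omit it whenever it occurs as an operand. A p-graph on a set $Z$ is stored as the binary \emph{syntax tree} of a p-expression, which has size $O(|Z|)$.

P-graphs are the series-parallel orders \cite{VTL}. Three facts are immediate from the definition. Every p-graph is an SPO. An induced subgraph of a p-graph is a p-graph, since we can delete the unwanted attributes from the expression. A connected p-graph $\Gamma$ with at least two nodes is \emph{decomposable}, meaning that $\Gamma=\Gamma[U]\pri\Gamma[V]$ for a partition of its nodes into nonempty sets $U,V$. We also use the \texttt{Envelope} property \cite[Theorem 2]{MC11}: if $a,b,c,d$ are distinct and a p-graph has the edges $(a,b)$, $(c,d)$, $(c,b)$, then it has one of $(c,a)$, $(a,d)$, $(d,b)$.

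\begin{definition}[Blocks]
The \emph{blocks} of a p-graph $\Gamma$ are the nonempty node sets $B_1,\dots,B_k$ such that $\Gamma=\Gamma[B_1]\pri\cdots\pri\Gamma[B_k]$ and no $\Gamma[B_i]$ is decomposable. The graph with no nodes has $k=0$.
\end{definition}

The blocks and their syntax trees are found in linear time. We descend from the root through $\&$-nodes only and list, from left to right, the subtrees at which the descent stops. Each of these represents a single node or a disconnected graph.

\subsection{Properties of p-skyline relations}

For total attribute preferences, the next proposition is contained in \cite[Theorems 3--5]{MC11}. Its first part is a form of the lexicographic rule for priority graphs \cite{ARS}. We include a proof that covers partial orders.

\begin{restatable}[Dominance and containment]{proposition}{propdom}\label{prop:dom}
Let $\succ_\pi$ and $\succ_{\pi'}$ be p-skyline relations.
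\begin{enumerate}
\item $o\succ_\pi o'$ iff $o\neq o'$ and every attribute of $\Diff(o,o')-\Bet(o,o')$ has a parent in $\Gamma_\pi$ that belongs to $\Bet(o,o')$.
\item ${\succ_\pi}\subseteq{\succ_{\pi'}}$ iff $\Gamma_\pi\subseteq\Gamma_{\pi'}$.
\end{enumerate}
\end{restatable}

We therefore identify p-skyline relations with p-graphs on $\A$. Our tool for proving maximality is the following lemma. It says that two suitably placed missing edges cut a node off completely.

\begin{restatable}[Isolation]{lemma}{lemiso}\label{lem:iso}
Let $\Gamma$ be a p-graph on $C\cup\{v\}$, where $v\notin C$. Suppose that $\Gamma[C]=\Gamma[B]\pri\Gamma[C-B]$, where $B$ and $C-B$ are nonempty and $\Gamma[B]$ is not decomposable. Suppose also that $(b,v)\notin\Gamma$ for some $b\in B$, and $(v,y)\notin\Gamma$ for some $y\in C$ that has no child in $C$. Then $v$ is isolated in $\Gamma$.
\end{restatable}

\section{Elicitation of p-skyline relations}\label{sec:elicit}

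\subsection{Feedback and negative constraints}

An \emph{input} consists of a finite set $\Os$ of at least two tuples and disjoint sets $G,W\subseteq\Os$ with $G\ne\emptyset$. A p-skyline relation \emph{favors} $G$ in $\Os$ if no tuple of $\Os$ dominates a tuple of $G$. It \emph{disfavors} $W$ if each tuple of $W$ is dominated by a tuple of $G$. We call it \emph{consistent} with the input if it does both. We keep the problem names of \cite{MC11}.

\smallskip
\noindent\textbf{Problem \DF.} \emph{Decide whether a consistent p-skyline relation exists.}

\smallskip
\noindent\textbf{Problem \OPT.} \emph{Return a syntax tree of an inclusion-maximal consistent p-skyline relation, or report that there is none.}

\smallskip
\noindent\textbf{Problem \OPTP.} \emph{Solve \OPT{} for an input with $W=\emptyset$.}

\begin{definition}[Constraints and witnesses]
A \emph{negative constraint} is a pair $\tau=(L_\tau,R_\tau)$ of disjoint sets of attributes. A \emph{witness} of $\tau$ in a p-graph $\Gamma$ is a node of $\Gamma$ that belongs to $R_\tau$ and has no parent in $L_\tau$. The \emph{restriction} of $\tau$ to a set $Z$ is $\tau|Z=(L_\tau\cap Z,R_\tau\cap Z)$.

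A \emph{system} $\N$ over $X$ is a finite multiset of negative constraints whose sets lie in $X$. A \emph{solution} of $(X,\N)$ is a p-graph on $X$ in which every $\tau\in\N$ has a witness. It is \emph{maximal} if no other solution contains it.
\end{definition}

The system $\N(G,\Os)$ has one constraint for each $g\in G$ and $o\in\Os-\{g\}$, namely
\[
\bigl(\Bet(o,g),\ \Diff(o,g)-\Bet(o,g)\bigr).
\]
By Proposition \ref{prop:dom}, this constraint has a witness exactly when $o$ does not dominate $g$. Hence, as in \cite{MC11}, \OPTP{} asks for a maximal solution of $(\A,\N(G,\Os))$.

We assume throughout that membership of an attribute in $L_\tau$ or $R_\tau$ can be tested in constant time. This holds if $\tau$ is given by a pair of tuples, and also if it is given by a pair of bitmaps as in \cite{MC11}.

\subsection{Using superior and inferior examples}

The general problem can be solved by trying every p-expression.

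\begin{restatable}{proposition}{propbrute}\label{prop:brute}
\DF{} and \OPT{} can be solved in time $n!\cdot2^{O(n)}\cdot|G|\cdot|\Os|$.
\end{restatable}

The factor $n!\cdot2^{O(n)}$ equals $n^{(1+o(1))n}$. Since p-graphs are built recursively, one might hope to replace it by $2^{O(n)}$ through dynamic programming over subsets of attributes. The next theorem shows what a much smaller saving would already imply.

\begin{restatable}{theorem}{thmcnf}\label{thm:cnf}
There is a polynomial-time reduction from CNF satisfiability to \DF{} that maps a formula $\varphi$ with $\nu$ variables and clauses of any width to an input with $(1+o(1))\nu/\log\nu$ attributes. Hence, for every constant $c>0$, if \DF{} is decidable in time $n^{cn}$ times a polynomial in the input size, then CNF satisfiability is decidable in time $2^{(c+o(1))\nu}|\varphi|^{O(1)}$.
\end{restatable}

In the reduction, an attribute chooses its parent among about $\nu/\log^2\nu$ candidates, and this choice encodes about $\log\nu$ truth values.

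Thus no constant $c<1$ is achievable, under the hypothesis that CNF satisfiability has no $2^{(1-\varepsilon)\nu}|\varphi|^{O(1)}$ algorithm for any $\varepsilon>0$ \cite{CDL}. It matters here that the width is unbounded. A refutation of the Exponential Time Hypothesis, which concerns bounded width, has recently been announced; see \cite{ETH} for a discussion of alternative hypotheses. Theorem \ref{thm:cnf} itself is unconditional.

\subsection{Using only superior examples}

If some $R_\tau$ is empty, there is no solution. Otherwise the graph without edges is one. We call $(X,\N)$ an \emph{instance} if $\N$ is a system over $X$ and every $R_\tau$ is nonempty.

\subsubsection{Decomposition around a pivot}

A constraint with $R_\tau=\{v\}$ forbids every edge from $L_\tau$ to $v$. So no solution gives $v$ a parent in the set
\[
\Lambda(v)=\{v\}\cup\bigcup\{L_\tau\mid\tau\in\N,\ R_\tau=\{v\}\}.
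\]
The function \texttt{build} (Algorithm \ref{alg:build}) takes as its \emph{pivot} a node $y$ with the smallest $\Lambda(y)$. It solves the problem on $P=X-\Lambda(y)$ and puts all of $P$ above $y$. The remaining nodes form the set $F$. They are pushed below the blocks $B_1,B_2,\dots$ of $P$ for as long as the constraints allow. The nodes that pass $B_1,\dots,B_{i-1}$ and go no further form the group $F_i$.

A constraint with no witness in $P\cup\{y\}$ needs one in $F$. Its \emph{rank} is the last group that can supply a witness, because all later groups lie below a member of $L_\tau$. Its \emph{home} is the first group that meets $R_\tau$. The groups are solved from last to first. A constraint is imposed on its home only if none of the groups solved earlier has supplied a witness.

\begin{algorithm}[ht]
\caption{\texttt{build}$(X,\N)$, for an instance $(X,\N)$}\label{alg:build}
\begin{enumerate}\setlength{\itemsep}{1pt}
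\item If $X=\emptyset$, return the graph with no nodes.
\item Choose $y\in X$ with $|\Lambda(y)|$ minimum. Let $F=\Lambda(y)-\{y\}$ and $P=X-\Lambda(y)$.
\item Let $\N_P$ consist of $\tau|P$ for all $\tau\in\N$ with $R_\tau\cap F=\emptyset$ and $R_\tau\cap P\ne\emptyset$.\\
Let $\Gamma_P=\texttt{build}(P,\N_P)$, and let $B_1,\dots,B_k$ be its blocks.
\item Let $\M$ consist of all $\tau\in\N$ with $R_\tau\cap F\neq\emptyset$ that have no witness in $\Gamma_P\pri y$.\\
For $\tau\in\M$, let $\rank(\tau)$ be the least $i$ with $L_\tau\cap B_i\ne\emptyset$, or $k+1$ if there is none.
\item Let $H_1=F$. For $i=1,\dots,k$:\\
\hspace*{1em}choose an inclusion-maximal $H_{i+1}\subseteq H_i$ such that\\
\hspace*{3em}$R_\tau\cap F\not\subseteq H_{i+1}$ for all $\tau\in\M$ of rank $i$;\\
\hspace*{1em}let $F_i=H_i-H_{i+1}$.\\
Let $F_{k+1}=H_{k+1}$.
\item For $\tau\in\M$, let $\home(\tau)$ be the least $i$ with $R_\tau\cap F_i\ne\emptyset$.
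\item For $i=k+1,k,\dots,1$:\\
\hspace*{1em}let $\N_i$ consist of $\tau|F_i$ for all $\tau\in\M$ with $\home(\tau)=i$\\
\hspace*{3em}that have no witness in any $\Gamma_j$ with $i<j\le\rank(\tau)$;\\
\hspace*{1em}let $\Gamma_i=\texttt{build}(F_i,\N_i)$.
\item Let $K_{k+1}=y\otimes\Gamma_{k+1}$, and $K_i=(\Gamma_P[B_i]\pri K_{i+1})\otimes\Gamma_i$ for $i=k,\dots,1$.\\
Return $K_1$.
\end{enumerate}
\end{algorithm}

\begin{restatable}{theorem}{thmcorrect}\label{thm:correct}
For every instance $(X,\N)$, \texttt{build} returns a maximal solution.
\end{restatable}

\begin{example}
Let $X=\{a,b,c,d,e\}$, with the constraints
\begin{center}
\begin{tabular}{c||c|c|c|c|c|c}
 & $\tau_1$ & $\tau_2$ & $\tau_3$ & $\tau_4$ & $\tau_5$ & $\tau_6$\\ \hline
$L$ & $d,e$ & $a,c$ & $a,d$ & $c,e$ & $c,d$ & $b$\\
$R$ & $a$ & $b$ & $c$ & $d$ & $e$ & $d,e$
\end{tabular}
\end{center}
Every $\Lambda(v)$ has three elements, so we may take $y=a$. Then $F=\{d,e\}$, $P=\{b,c\}$ and $\Gamma_P=b\pri c$. The system $\M$ consists of $\tau_6$, of rank 1, and $\tau_4,\tau_5$, of rank 2. Because of $\tau_6$, only one of $d,e$ can go below $b$, say $d$. Because of $\tau_4$, $d$ cannot go below $c$. Hence $F_1=\{e\}$, $F_2=\{d\}$, $F_3=\emptyset$, and the result is
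\[
\bigl(b\pri((c\pri a)\otimes d)\bigr)\otimes e.
\]
\end{example}

\subsubsection{Efficient constraint handling}

\begin{restatable}{lemma}{lemeval}\label{lem:eval}
Given the syntax tree of a p-graph on a nonempty set $Z$, one can decide in time $O(|Z|)$ whether a constraint has a witness in it.
\end{restatable}

The recursion of \texttt{build} can be $|X|$ levels deep, so we cannot afford to scan a constraint completely in every call. However, a constraint is passed to at most one recursive call. If that call is on $Z\subset X$, we arrange to spend only $O(|X|-|Z|)$ time on the constraint. These costs telescope.

\begin{restatable}{theorem}{thmtime}\label{thm:time}
For instances with $X\ne\emptyset$, \texttt{build} can be implemented to run in time $O((|\N|+|X|)\cdot|X|)$.
\end{restatable}

\subsubsection{p-skyline elicitation}

It remains to remove the term $|X|^2$, which dominates when there are few constraints. The function \texttt{fastElicit} (Algorithm \ref{alg:main}) does so by handing at most $|\N|$ attributes to \texttt{build}.

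\begin{algorithm}[ht]
\caption{\texttt{fastElicit}$(\A,\N)$}\label{alg:main}
\begin{enumerate}\setlength{\itemsep}{1pt}
\item If $R_\tau=\emptyset$ for some $\tau\in\N$, report that there is no solution and stop.
\item Pick one attribute from each $R_\tau$. Let $X$ be the set of picked attributes, and let $a_1,\dots,a_j$ be the others.
\item Let $\Gamma_X=\texttt{build}(X,\N_X)$, where $\N_X$ consists of $\tau|X$ for all $\tau\in\N$.
\item Return $\Gamma_X\pri a_1\pri\cdots\pri a_j$.
\end{enumerate}
\end{algorithm}

\begin{restatable}[Main theorem]{theorem}{thmmain}\label{thm:main}
Let $\N$ be a nonempty system over $\A$ with constant-time membership tests. In time $O(|\N|\cdot|\A|)$, \texttt{fastElicit} returns a syntax tree of a maximal solution or correctly reports that no solution exists. In particular, \OPTP{} is solvable in time $O(|G|\cdot|\Os|\cdot|\A|)$, for totally or partially ordered attribute domains with constant-time comparisons.
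\end{restatable}

Since the theorem applies to any system, the methods of \cite[Section 4.5]{MC11} for discarding redundant constraints can still be applied first.

\subsection{Limits on further improvement}

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
Let $m\ge1$ and $n\ge2$. Every deterministic algorithm for \OPTP{} reads at least $mn/12$ attribute values on some input with $|\A|=n$, $|G|=1$ and $|\N(G,\Os)|=m$. This holds even if a favoring relation is promised to exist.
\end{restatable}

So the deterministic worst-case complexity, as a function of $|\N|$ and $|\A|$, is $\Theta(|\N|\cdot|\A|)$.

When $G$ is large, the tuples are a much shorter description than $\N(G,\Os)$, and Theorem \ref{thm:lower} does not rule out algorithms that avoid most pairs of tuples. We relate this possibility to the \emph{Orthogonal Vectors} problem \cite{W05}: given two sets of $m$ vectors in $\{0,1\}^d$, decide whether some vector of the first set is orthogonal to some vector of the second.

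\begin{restatable}{proposition}{propov}\label{prop:ov}
Let $0<\varepsilon\le1/2$. Suppose that \OPTP{} can be solved in time $(|G|\cdot|\Os|)^{1-\varepsilon}|\A|^{O(1)}$ on the inputs that have a favoring relation. Then Orthogonal Vectors can be solved in time $m^{2-2\varepsilon}d^{O(1)}$.
\end{restatable}

\section{Related work}\label{sec:related}

We discuss the preference model, then elicitation, and then the origins of the techniques.

\subsection{Skyline and prioritized preference relations}

Skyline queries were introduced in \cite{BKS}, and the two accumulation operators come from \cite{K02}. Andr\'eka, Ryan and Schobbens \cite{ARS} studied the combination of preference relations along general priority graphs. The class of p-skyline relations, its description by p-graphs and its minimal extensions are due to \cite{MC09,MC11}.

Meneghetti et al.\ \cite{MMCC} gave an output-sensitive algorithm for evaluating a p-skyline query when the relation is known. With very few attributes, such an algorithm can be used to test candidate relations without forming $\N(G,\Os)$. Our results concern the case in which the number of attributes is part of the input.

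\subsection{Preference elicitation}

The closest work is \cite{MC09,MC11}. The problems we study and the translation of superior examples into negative constraints are taken from there. So is one gadget in the proof of Theorem \ref{thm:cnf}, which uses \texttt{Envelope} to keep a node from having two parents. The function \texttt{build} does not use the transformation rules of \cite{MC11}. Maximal relations are not unique, and the two algorithms may return different ones.

Jiang et al.\ \cite{JPLCH} introduced superior and inferior examples in order to learn the orders within attribute domains. Here those orders are given. Wilson, George and O'Sullivan \cite{WGO} gave a polynomial-time consistency algorithm for lexicographic models, in which the criteria are totally ordered by importance. On total orders, a negative constraint is one of their disjunctive ordering statements. Example \ref{ex:flats} shows that in our setting a consistent total order need not exist.

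\subsection{Algorithmic techniques}

Inclusion-minimal cograph completion \cite{LMP,CLPT} is an undirected relative of our problem. There each constraint concerns one pair of vertices, and the cited algorithms insert one vertex at a time. Our constraints are directed, and each is a disjunction over its possible witnesses.

Our implementation uses two classical devices: counters of the kind used for Horn formulas \cite{DG}, and scanning all parts of a partition except the largest \cite{H71}. Encoding logarithmically many Boolean variables by one choice is the usual route to lower bounds of the form $2^{\Omega(n\log n)}$ \cite{LMS,CFG}. The translation of orthogonality into coordinatewise dominance in Proposition \ref{prop:ov} is also standard.

\section{Conclusion and future work}\label{sec:concl}

We showed that the deterministic worst-case cost of eliciting a maximal p-skyline relation from superior examples is $\Theta(|\N|\cdot|\A|)$, a factor $|\A|^2$ below the earlier bound. With inferior examples, lowering the exponent of exhaustive search by a constant factor would do the same for CNF satisfiability.

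Several questions remain. First, our results are theoretical, and we have not compared the two algorithms experimentally. Second, constraints that mention few attributes can be stored as lists, and we do not know whether time linear in the total length of those lists is achievable. Third, Theorem \ref{thm:cnf} uses many superior and inferior examples. It leaves open the exact complexity when there are only a few of each.

\section*{Appendix: Proofs}

\propdom*

\begin{proof}[Proof of Proposition \ref{prop:dom}]
Fix $o,o'$, and put $L=\Bet(o,o')$ and $R=\Diff(o,o')-L$. For any p-expression $\pi$, write $o\succeq_\pi o'$ if $o\succ_\pi o'$ or $o\approx_\pi o'$. An immediate induction shows that these two alternatives exclude each other. Let $Q(\pi)$ state that every node of $R\cap\Var(\pi)$ has a parent in $\Gamma_\pi$ that belongs to $L$. For part 1 it suffices to prove, by induction on $\pi$, that $o\succeq_\pi o'$ iff $Q(\pi)$.

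If $\pi$ is an attribute $a$, both sides say that $a\notin R$. If $\pi=\pi_1\otimes\pi_2$, each side is the conjunction of the corresponding statements for $\pi_1$ and $\pi_2$.

Let $\pi=\pi_1\pri\pi_2$. If $Q(\pi_1)$ fails, both sides are false. So assume $Q(\pi_1)$, and hence $o\succeq_{\pi_1}o'$. If $L$ meets $\Var(\pi_1)$, then $o\succ_{\pi_1}o'$ and every node of $\Var(\pi_2)$ has a parent in $L$, so both sides are true. Otherwise $Q(\pi_1)$ forces $R\cap\Var(\pi_1)=\emptyset$, so $o\approx_{\pi_1}o'$. The two sides then reduce to $o\succeq_{\pi_2}o'$ and $Q(\pi_2)$, which are equivalent.

By part 1, $\Gamma_\pi\subseteq\Gamma_{\pi'}$ implies ${\succ_\pi}\subseteq{\succ_{\pi'}}$. Conversely, let $(a,b)\in\Gamma_\pi-\Gamma_{\pi'}$. Since $>_a$ and $>_b$ are nonempty, there are tuples $o,o'$ that agree outside $\{a,b\}$ and have $o.a>_a o'.a$ and $o'.b>_b o.b$. By part 1, $o\succ_\pi o'$ holds and $o\succ_{\pi'}o'$ does not.
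\end{proof}

\lemiso*

\begin{proof}[Proof of Lemma \ref{lem:iso}]
The graph $\Gamma[C]$ is connected. If $v$ is not isolated, then $\Gamma$ is connected too, so $\Gamma=\Gamma[U]\pri\Gamma[V]$ with $U$ and $V$ nonempty.

Suppose $v\in U$. Since $(v,y)\notin\Gamma$, we have $y\in U$. Then $V$ is a nonempty subset of $C$ that consists of children of $y$, a contradiction.

Suppose $v\in V$. Since $(b,v)\notin\Gamma$, we have $b\in V$. Then $U\subseteq C$ consists of parents of $b$. The nodes of $C-B$ are children of $b$, so $U\subseteq B$. Thus $\Gamma[B]=\Gamma[U]\pri\Gamma[B-U]$ with $b\in B-U$. This makes $\Gamma[B]$ decomposable, again a contradiction.
\end{proof}

\propbrute*

\begin{proof}[Proof of Proposition \ref{prop:brute}]
There are at most $4^n$ binary trees with $n$ leaves, $2^{n-1}$ ways to label the inner nodes, and $n!$ ways to label the leaves. By Proposition \ref{prop:dom}, each resulting p-graph can be tested for consistency in time $n^{O(1)}|G||\Os|$. A consistent p-graph with the largest number of edges is maximal.
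\end{proof}

Theorem \ref{thm:cnf} and Proposition \ref{prop:ov} both use the next lemma, which combines several inputs and restricts the edges that may be used.

\begin{lemma}\label{lem:tag}
Let $(\Os_i,G_i,W_i)$, $1\le i\le q$, be inputs with integer values over a set $X$ of attributes, and let $E\subseteq X\times X$. There is an input $(\Os,G,W)$ over $\A=X\cup\{s,t\}$, constructible in time linear in its size, with
\[
|G|=1+\sum_i|G_i|,\qquad |W|=\sum_i|W_i|,\qquad|\Os|\le|\A|^2+\sum_i|\Os_i|,
\]
such that a p-graph $\Gamma$ on $\A$ is consistent with it iff $\Gamma\subseteq E$ and $\Gamma[X]$ is consistent with every $(\Os_i,G_i,W_i)$.
\end{lemma}

\begin{proof}
Give the tuples of $\Os_i$ the value $3i$ in $s$ and $-3i$ in $t$. Add a group $\Os_0$. It contains the zero tuple $g_0$ and, for each pair $(a,b)\notin E$ of distinct attributes of $\A$, the tuple $h_{ab}$ with $1$ in $a$, $-1$ in $b$ and $0$ elsewhere. Let $\Os$ be the union of all groups. The superior examples are $g_0$ and the extended tuples of the $G_i$. The inferior examples are the extended tuples of the $W_i$.

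By Proposition \ref{prop:dom}, $h_{ab}$ dominates $g_0$ iff $(a,b)\in\Gamma$. So consistency implies $\Gamma\subseteq E$. Now let $\Gamma\subseteq E$. Then no $h_{ab}$ dominates $g_0$, and $s,t$ are isolated. Of two tuples from different groups, one is worse in $s$ and the other is worse in $t$, so neither dominates the other. Two tuples of the same group $i\ge1$ agree on $s$ and $t$, so dominance between them is determined by $\Gamma[X]$. The claim follows.
\end{proof}

\thmcnf*

\begin{proof}[Proof of Theorem \ref{thm:cnf}]
We may assume that $\nu\ge2$ and that no clause is empty. Let $b=\max\{1,\lfloor\log\nu-2\log\log\nu\rfloor\}$. After adding unused variables, split the variables into $r=\lceil\nu/b\rceil$ ordered \emph{batches} of size $b$. A string $\alpha\in\{0,1\}^b$ can then be read as an assignment to any batch.

Let $X$ consist of attributes $z_1,\dots,z_r$, two attributes $v_\alpha,v'_\alpha$ for each $\alpha$, and two further attributes $s',t'$. Let $E$ consist of all pairs $(v_\alpha,v'_\alpha)$ and all pairs $(v_\alpha,z_j)$. We impose the following requirements on a p-graph $\Gamma\subseteq E$.
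\begin{enumerate}
\item[(i)] For each $\alpha$: $v'_\alpha$ has a parent in $\{v_\alpha\}$.
\item[(ii)] For each clause: for at least one of its literals $\ell$, the node $z_j$ has a parent in $\{v_\alpha\mid\alpha\text{ makes }\ell\text{ true}\}$, where $j$ is the batch of the variable of $\ell$.
\end{enumerate}

\emph{The requirements can be met iff $\varphi$ is satisfiable.} Given a satisfying assignment $(\alpha_1,\dots,\alpha_r)$, take the edges $(v_\alpha,v'_\alpha)$ for all $\alpha$ and $(v_{\alpha_j},z_j)$ for all $j$. The resulting graph is a disjoint union of isolated nodes and of stars directed away from their centers. It is therefore a p-graph, and it meets (i) and (ii).

Conversely, let a p-graph $\Gamma\subseteq E$ meet (i) and (ii). Suppose that $z_j$ has two parents $v_\alpha\ne v_\beta$. Apply \texttt{Envelope} to the edges $(v_\beta,z_j)$, $(v_\alpha,v'_\alpha)$, $(v_\alpha,z_j)$. It yields one of $(v_\alpha,v_\beta)$, $(v_\beta,v'_\alpha)$, $(v'_\alpha,z_j)$, and none of these is in $E$. So $z_j$ has at most one parent. Assign $\alpha$ to batch $j$ if that parent is $v_\alpha$, and assign anything if there is no parent. By (ii), every clause is satisfied.

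\emph{The requirements can be expressed by examples.} Each requirement has the form ``for some $i\in\{1,\dots,p\}$, the node $c_i$ has a parent in $S_i$'', where $c_i\notin S_i$ and $s',t'$ are not involved. Form an input over $X$ whose tuples are one inferior example $w$ and superior examples $g_1,\dots,g_p$. The tuple $w$ is zero everywhere. The tuple $g_i$ has $1$ on $S_i$, $-1$ in $c_i$, $i$ in $s'$, $p+1-i$ in $t'$, and $0$ elsewhere.

If $\Gamma\subseteq E$, then $s'$ and $t'$ are isolated. Every other tuple of this input is worse than $g_i$ in $s'$ or in $t'$, so $g_i$ is undominated. Moreover, $g_i$ dominates $w$ iff $c_i$ has a parent in $S_i$. Thus $\Gamma$ is consistent with this input iff it meets the requirement.

Combining these inputs by Lemma \ref{lem:tag} gives a polynomial-time reduction. Since $2^b=O(\nu/\log^2\nu)$, the number of attributes is
\[
n=r+2^{b+1}+4=(1+o(1))\,\nu/\log\nu.
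\]
For large $\nu$ we have $n\le\nu$, so $n\log n\le(1+o(1))\nu$ and $n^{cn}\le2^{(c+o(1))\nu}$.
\end{proof}

\thmcorrect*

\begin{proof}[Proof of Theorem \ref{thm:correct}]
We use induction on $|X|$. The case $X=\emptyset$ is trivial. In Step 5 the empty set meets the stated condition, because $R_\tau\cap F\ne\emptyset$ for $\tau\in\M$. So $H_{i+1}$ exists. The sets $F_1,\dots,F_{k+1}$ are disjoint, and $H_i=F_i\cup\dots\cup F_{k+1}$. Every recursive call receives an instance on a subset of $X-\{y\}$. Hence $\Gamma_P$ and the $\Gamma_i$ are maximal solutions of their instances. We use nothing else about the recursive calls.

Let $\Gamma=K_1$, a p-graph on $X$. By Step 8, parents in $\Gamma$ are as follows.
\begin{itemize}
\item A node of $P$ has the same parents as in $\Gamma_P$.
\item The parents of $y$ are the nodes of $P$.
\item The parents of $v\in F_i$ are the nodes of $B_1\cup\dots\cup B_{i-1}$ and its parents in $\Gamma_i$.
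\end{itemize}
This gives two rules for witnesses.
\begin{enumerate}
\item[(W1)] A node of $P\cup\{y\}$ is a witness of $\tau$ in $\Gamma$ iff it is one in $\Gamma_P\pri y$.
\item[(W2)] For $\tau\in\M$, a node of $F_i$ is a witness of $\tau$ in $\Gamma$ iff $i\le\rank(\tau)$ and it is a witness of $\tau$ in $\Gamma_i$.
\end{enumerate}
We also have
\begin{equation}\label{eq:home}
\home(\tau)\le\rank(\tau)\qquad\text{for all }\tau\in\M.
\end{equation}
This is clear for rank $k+1$. For rank $i\le k$, Step 5 ensures that $R_\tau$ meets $F-H_{i+1}=F_1\cup\dots\cup F_i$.

\medskip
\noindent\emph{$\Gamma$ is a solution.} Let $\tau\in\N$, and suppose first that $R_\tau\cap F=\emptyset$. If $R_\tau$ meets $P$, then $\tau|P\in\N_P$ has a witness in $\Gamma_P$, and (W1) applies. Otherwise $R_\tau=\{y\}$. Then $L_\tau\subseteq F$, so $y$ is a witness.

Now suppose that $R_\tau\cap F\ne\emptyset$. If $\tau\notin\M$, then (W1) gives a witness. If $\tau\in\M$, let $i=\home(\tau)$. Either $\tau$ has a witness in some $\Gamma_j$ with $i<j\le\rank(\tau)$, or $\tau|F_i\in\N_i$ and $\tau$ has a witness in $\Gamma_i$. In both cases (W2) and \eqref{eq:home} give a witness in $\Gamma$.

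\medskip
\noindent\emph{$\Gamma$ is maximal.} Let $\Gamma'\supseteq\Gamma$ be a solution. Every witness in $\Gamma'$ is also a witness in $\Gamma$. We prove five claims.

\smallskip
\noindent\emph{Claim 1: $\Gamma'[P]=\Gamma_P$.} Let $\tau$ contribute $\tau|P$ to $\N_P$. If $L_\tau\cap P=\emptyset$, any node of $R_\tau\cap P$ is a witness in $\Gamma'[P]$. Otherwise $y$ has a parent in $L_\tau$. As $R_\tau\subseteq P\cup\{y\}$, a witness of $\tau$ in $\Gamma'$ then lies in $P$, and it is a witness in $\Gamma'[P]$. So $\Gamma'[P]$ is a solution of $(P,\N_P)$ that contains the maximal solution $\Gamma_P$.

\smallskip
\noindent\emph{Claim 2: $\Gamma'[F_i]=\Gamma_i$ for all $i$.} Let $\tau\in\M$ contribute $\tau|F_i$ to $\N_i$. In $\Gamma$ it has no witness in $P\cup\{y\}$, by (W1). It has none in $F_j$ for $j<i$, because $\home(\tau)=i$. It has none in $F_j$ for $j>i$, by (W2) and Step 7. So its witnesses in $\Gamma'$ lie in $F_i$. Thus $\Gamma'[F_i]$ is a solution of $(F_i,\N_i)$ that contains the maximal solution $\Gamma_i$.

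\smallskip
\noindent\emph{Claim 3: $(v,y)\notin\Gamma'$ for all $v\in F$.} This holds because $F\subseteq\Lambda(y)$.

\smallskip
\noindent\emph{Claim 4: $(y,v)\notin\Gamma'$ for all $v\in F_{k+1}$.} In the solution $\Gamma$, every node of $P$ is a parent of $v$. Hence $\Lambda(v)\subseteq X-P=\Lambda(y)$. The choice of $y$ gives $\Lambda(v)=\Lambda(y)$. So $y\in\Lambda(v)$, and no solution has the edge $(y,v)$.

\smallskip
\noindent\emph{Claim 5: for $i\le k$ and $v\in F_i$, there is $b\in B_i$ with $(b,v)\notin\Gamma'$.} Since $H_{i+1}$ is maximal, some $\tau\in\M$ of rank $i$ has $R_\tau\cap F\subseteq H_{i+1}\cup\{v\}$. By (W1) and (W2), no node of $P\cup\{y\}\cup H_{i+1}$ is a witness of $\tau$ in $\Gamma$. So $v$ must be its witness in $\Gamma'$. Any $b$ in the nonempty set $L_\tau\cap B_i$ is as required.

\smallskip
Let $V_i$ be the node set of $K_i$. We show that $\Gamma'[V_i]=K_i$ for $i=k+1,\dots,1$. For $i=k+1$ this follows from Claims 2, 3 and 4.

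Let $i\le k$, assume the statement for $i+1$, and put $C=B_i\cup V_{i+1}$. The SPO $\Gamma'$ contains all edges from $B_i$ to $V_{i+1}$, and so none in the opposite direction. With Claim 1 this gives
\[
\Gamma'[C]=\Gamma_P[B_i]\pri K_{i+1}.
\]
Here $\Gamma_P[B_i]$ is not decomposable, and $y\in V_{i+1}$ has no child in $C$. For each $v\in F_i$, Claims 3 and 5 allow us to apply Lemma \ref{lem:iso} to $\Gamma'[C\cup\{v\}]$. Hence $\Gamma'$ has no edge between $F_i$ and $C$ in either direction. With Claim 2 we obtain $\Gamma'[V_i]=K_i$.

Since $V_1=X$, we conclude that $\Gamma'=\Gamma$.
\end{proof}

\lemeval*

\begin{proof}[Proof of Lemma \ref{lem:eval}]
For each subtree compute two bits: $\ell$, which tells whether it has a leaf in $L_\tau$, and $w$, which tells whether $\tau$ has a witness in its p-graph. At a leaf these are the membership tests for $L_\tau$ and $R_\tau$. At an inner node whose children have the bits $(\ell_1,w_1)$ and $(\ell_2,w_2)$, we have $\ell=\ell_1\vee\ell_2$. Further, $w=w_1\vee w_2$ at a $\otimes$-node and $w=w_1\vee(\neg\ell_1\wedge w_2)$ at a $\&$-node.
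\end{proof}

\thmtime*

\begin{proof}[Proof of Theorem \ref{thm:time}]
Let $(X_0,\N_0)$ be the initial instance, with the attributes numbered $1,\dots,|X_0|$. In the rest of the proof, $X$ is the node set of the current call.

\medskip
\noindent\emph{Records.} A constraint is held in a record that gives access to its membership tests. Restrictions are never written out: in a call on $X$, the record of $\tau$ stands for $\tau|X$. The record stores the size of $R_\tau\cap X$ and the sum of its elements. When the size is 1, the sum identifies the element.

At the start we add, for each $v\in X_0$, a \emph{unit record} $u_v$ for the trivially satisfied constraint $(\emptyset,\{v\})$. It keeps its set $L$ in a bit array of its own, and it also stores $|L\cap X|$. We call the two or three numbers stored in a record its \emph{counters} for $X$. They are additive over disjoint sets. Creating all records takes time $O((|\N_0|+|X_0|)|X_0|)$.

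A call on $X$ always receives $u_v$ for every $v\in X$. Indeed, if $v\in P$, then Step 3 passes $u_v$ on. If $v\in F_i$, then $u_v$ belongs to $\M$, has home $i$ and has no witness outside $F_i$, so Step 7 passes it on.

Each call begins by \emph{merging}. For every non-unit record with $R_\tau\cap X=\{v\}$ for some $v$, it adds $L_\tau\cap X$ to the set $L$ of $u_v$, updates the counters of $u_v$, and discards the record. The constraints $(L,\{v\})$ and $(L',\{v\})$ together have the same solutions as $(L\cup L',\{v\})$. So merging changes neither the solutions nor the sets $\Lambda(v)$, and the proof of Theorem \ref{thm:correct} still applies. Afterwards $u_v$ gives $|\Lambda(v)|$ and membership in $\Lambda(v)$ in constant time.

\medskip
\noindent\emph{Losses.} A call on a nonempty set $X$ passes each record to at most one recursive call. Define the \emph{loss} of the record as $|X|-|Z|$ if it is passed to a call on $Z$, and as $|X|$ if it is not passed on. Over the whole execution, the losses of one record add up to at most $|X_0|$. It therefore suffices to show that the work of a call, apart from its recursive calls, is at most a constant times the total loss of its records. We use four bounds.
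\begin{enumerate}
\item[(L1)] Every record has loss at least $|X|-\max\{|P|,|F|\}=1+\min\{|P|,|F|\}$.
\item[(L2)] A record with $R_\tau\cap F\neq\emptyset$ can be passed only to a subset of $F$. Its loss is at least $|P|+1\ge k+1$.
\item[(L3)] A record of $\M$ with home $h$ can be passed only to $F_h$. Its loss is at least $k+1+|F-F_h|$.
\item[(L4)] The total loss is at least $|X|+|F||P|$. Indeed, $u_y$ is not passed on, and (L2) applies to $u_v$ for each $v\in F$.
\end{enumerate}

\noindent\emph{Merging and Step 2.} Recognizing the records to be merged takes constant time per record. Merging a record takes time $O(|X|)$, and its loss is $|X|$. Choosing $y$ and listing $P$ and $F$ take time $O(|X|)$, which (L4) covers.

\smallskip
\noindent\emph{Step 3.} For every record we compute the counters for $\{y\}$ and for the smaller of $P$ and $F$ by scanning. The counters for the other set follow by subtraction. This is covered by (L1), and it determines $\N_P$ together with the counters needed by the recursive call. Listing the blocks takes time $O(|X|)$.

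\smallskip
\noindent\emph{Step 4.} For a record with $R_\tau\cap F\ne\emptyset$, the witness test of Lemma \ref{lem:eval} and the computation of the rank take time $O(|P|+1)$. This is covered by (L2). We sort the records of $\M$ into $k+1$ buckets by rank.

\smallskip
\noindent\emph{Step 5.} In round $i$ we clear all marks on $F$ and start with $H_{i+1}=\emptyset$. For each record of rank $i$ we maintain the size and the sum of
\[
D_\tau=(R_\tau\cap F)-H_{i+1},
\]
starting from a copy of its counters for $F$. Whenever $|D_\tau|=1$, initially or after an update, we mark the element of $D_\tau$. We go through the nodes of $H_i$ once. If the current node is unmarked, we add it to $H_{i+1}$ and update every record of rank $i$, each in constant time.

A marked node is never added, so no $D_\tau$ becomes empty and $H_{i+1}$ meets the condition of Step 5. If a node $v\in H_i$ is skipped, then $D_\tau=\{v\}$ for some $\tau$ of rank $i$, and this remains true until the end of the round. So $H_{i+1}$ is maximal.

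The round takes time $O(1+|F|)$, plus $O(1+|H_{i+1}|)$ for each record of rank $i$. Over all $k\le|P|$ rounds the first term is covered by (L4). A record takes part only in the round $i$ equal to its rank. By \eqref{eq:home} its home $h$ is at most $i$, so $H_{i+1}\subseteq F-F_h$. Thus (L3) covers the second term.

\smallskip
\noindent\emph{Step 6.} Fix a largest group $F_j$. For each record of $\M$ we compute the counters for all other groups by scanning them, and those for $F_j$ by subtraction. This gives the home $h$ and the counters for $F_h$ in time $O(k+1+|F-F_j|)$. Since $|F-F_j|\le|F-F_h|$, this is covered by (L3). We sort the records into buckets by home.

\smallskip
\noindent\emph{Step 7.} A record with home $h$ is tested only against graphs $\Gamma_i$ with $i>h$, once each. By Lemma \ref{lem:eval} this takes time $O(k+1+|F-F_h|)$, again covered by (L3).

\smallskip
\noindent\emph{Step 8.} We link the existing syntax trees, without copying them, using $O(k+1)$ new nodes. This cost, the creation of the buckets and the at most $k+2$ calls on empty sets are covered by (L4).

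\smallskip
There are $|\N_0|+|X_0|$ records, so the total time is $O((|\N_0|+|X_0|)|X_0|)$.
\end{proof}

\thmmain*

\begin{proof}[Proof of Theorem \ref{thm:main}]
A constraint with $R_\tau=\emptyset$ has no witness in any graph, so Step 1 is correct. Otherwise every $R_\tau$ meets $X$, and $(X,\N_X)$ is an instance. By Theorem \ref{thm:correct}, $\Gamma_X$ is a maximal solution of it. Let $\Gamma$ be the returned graph. The nodes of $X$ have the same parents in $\Gamma$ as in $\Gamma_X$, so $\Gamma$ is a solution of $(\A,\N)$.

Let $\Gamma'\supseteq\Gamma$ be a solution, and let $\tau\in\N$. If $L_\tau\cap X=\emptyset$, any node of $R_\tau\cap X$ is a witness of $\tau|X$ in $\Gamma'[X]$. Otherwise every node outside $X$ has a parent in $L_\tau$, so a witness of $\tau$ in $\Gamma'$ lies in $X$. Thus $\Gamma'[X]$ is a solution of $(X,\N_X)$ containing $\Gamma_X$, and $\Gamma'[X]=\Gamma_X$. Any two distinct nodes that are not both in $X$ are already joined by an edge of $\Gamma$, and the SPO $\Gamma'$ cannot contain the reverse edge. Hence $\Gamma'=\Gamma$.

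Steps 1, 2 and 4 take time $O(|\N||\A|)$. Since $1\le|X|\le\min\{|\N|,|\A|\}$, Theorem \ref{thm:time} gives the same bound for Step 3. The last statement follows by taking $\N=\N(G,\Os)$ and applying Proposition \ref{prop:dom}.
\end{proof}

\thmlower*

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\A=\{a_1,\dots,a_n\}$, and let $G$ consist of the zero tuple. In every input below, each of the $m$ other tuples has a negative value. So the graph without edges favors $G$, and the promise holds.

\smallskip
\noindent\emph{Case $m\ge2n$.} For $1\le i<n$, take the tuple with $0$ in $a_1,\dots,a_{i-1}$, with $-1$ in $a_i$, and with $1$ in $a_{i+1},\dots,a_n$. These tuples forbid exactly the edges $(a_j,a_i)$ with $j>i$. For $1\le j\le m-n+1$, take the tuple $o_j$ with $-j$ in $a_n$ and $0$ elsewhere. These forbid nothing. The only maximal solution is $a_1\pri\cdots\pri a_n$.

If a single value $o_j.a_i$ with $i<n$ is changed to $1$, the edge $(a_i,a_n)$ becomes forbidden, and this output becomes wrong. So the algorithm must read all $(m-n+1)(n-1)\ge mn/4$ of these values.

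\smallskip
\noindent\emph{Case $m<2n$.} Let $q=\min\{m,\lfloor n/2\rfloor\}$, so that $m/6\le q\le n/2$. For $j\le q$, the tuple $o_j$ has the value $-j$ in one attribute $r_j$ and the value $j$ in all others. For $q<j\le m$, it has $-j$ everywhere. The constraints say exactly that the nodes of $S=\{r_1,\dots,r_q\}$ have no parents. Every solution $\Gamma$ is contained in the solution $\Gamma[S]\pri\Gamma[\A-S]$. So in a maximal solution the nodes without parents are exactly those of $S$, and the output determines $S$.

An adversary answers each query to $o_j$, $j\le q$, with the value $j$, unless it asks for the last unread value of that tuple, in which case the answer is $-j$. Suppose the algorithm stops with at least $q+1$ unread values in such a tuple $o_j$. Complete the other tuples consistently with the answers. At least two unread attributes of $o_j$ differ from all $r_i$ with $i\ne j$. Taking either one as $r_j$ gives two inputs that agree with all answers and have different sets $S$. The output is wrong for one of them. Hence the algorithm reads at least $q(n-q)\ge mn/12$ values.
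\end{proof}

\propov*

\begin{proof}[Proof of Proposition \ref{prop:ov}]
Let the vectors be $u_1,\dots,u_m$ and $v_1,\dots,v_m$. Over the attributes $X=\{x_1,\dots,x_d,p,q,s',t'\}$, in this order, form the tuples
\[
g_i=(u_i,\,0,\,1,\,i,\,m+1-i),\qquad o_j=(\mathbf 1-v_j,\,1,\,0,\,m,\,m).
\]
The $g_i$ are the superior examples, and there are no inferior ones. Apply Lemma \ref{lem:tag} to this single input with $E=\{(p,q)\}$. Only two p-graphs can be consistent with the result: the one without edges and the one whose only edge is $(p,q)$.

Under both, the attributes $s'$ and $t'$ prevent any $g_i$ from dominating another. The tuple $o_j$ is better than $g_i$ in $p$. It is worse exactly in $q$ and in those $x_l$ where $u_i$ and $v_j$ both have a $1$. So $o_j$ dominates $g_i$ iff $(p,q)$ is an edge and $u_i$ is orthogonal to $v_j$.

Hence the graph without edges always favors $G$. It is the unique maximal favoring graph if an orthogonal pair exists, and it is not maximal otherwise. The input has $d+6$ attributes, $m+1$ superior examples and at most $2m+(d+6)^2$ tuples, and it is built in time $m\,d^{O(1)}$. The assumed algorithm therefore decides the Orthogonal Vectors instance in time $m^{2-2\varepsilon}d^{O(1)}$.
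\end{proof}

\end{document}
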